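# The Statistical Fairness–Accuracy Frontier Is Attainable for Two Groups but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fallah, Jordan and Ulichney bound the worst-case cost of implementing a fairness–accuracy (FA) tradeoff from data. We ask for the best that can be done at each population. A procedure is judged by its worst performance over linear recodings of the features, and a population's *statistical frontier* is the best performance of any procedure, including those tailored to it. For two Gaussian groups with linear or logistic outcomes, we prove that one procedure attains the statistical frontier of every population, given a vanishing fraction of extra data. This holds for every class of predictors, bounded loss and Lipschitz preference. In linear regression with $d$ features and $n$ observations per group, the error is negligible next to the minimax rate $d/n$ as long as $n\ll d^2$, up to logarithms, and this range is sharp. Reweighted least squares can miss the frontier by an arbitrarily large factor. For three groups, attainability fails as soon as $n\ge Cd$: every procedure loses a factor of order $n/d$ at some population.

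## 1 Introduction

A lender that scores all applicants with one model cannot give every demographic group its most accurate predictor. The FA frontier of Liang et al. (2026) lists the undominated compromises for a lender who knows the population. A real lender has only a sample, and Fallah, Jordan and Ulichney (2025), henceforth FJU, ask what this costs. For linear regression with two groups, they show that the worst-case welfare loss has order $d/n$ and that reweighted least squares achieves this order.

When $d$ is comparable to $n$, this loss is as large as the differences between points on the frontier. A worst-case bound up to constants then says little about what a particular lender could have achieved. Suppose a regulator exhibits another method that, from the same amount of data, would have served this lender's applicants more accurately and more equally. Can the lender choose a method against which no such complaint succeeds?

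Some restriction on the rival is needed, since it could ignore the data and output the right answer. We impose one: a method is judged by its worst performance over invertible linear recodings of the features. Recoding changes neither the frontier of linear predictors nor the performance of reweighted, fairness-constrained or worst-group empirical risk minimization. The rival is otherwise arbitrary. It may be designed with full knowledge of the population up to recoding.

Our first result is that for two groups the lender has such a method. With slightly more data, it matches every rival at every population. The preference need not be a weighted average, and the population need not be group-balanced.

Second, we consider the linear model of FJU. Reweighted least squares is not the method in question. We give a polynomial-time replacement that matches every equivariant estimator.

Third, for three groups no such method exists, even when all covariance matrices are well conditioned. The same argument shows that the two-group result ends near $n=d^2$.

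The contrast comes from linear algebra. Two covariance matrices can be diagonalized together, so there are few two-group populations up to recoding, and a small validation sample can search through them. Three covariance matrices can determine a coordinate system, which a tailored procedure can recover from $O(d)$ observations.

### 1.1 Related work

FJU is the closest work. It gives exact minimax risks with known covariances, minimax rates with unknown covariances, and fixed-dimensional expansions for generalized linear models. It names broader model classes and several groups as open directions. Liu and Molinari (2024) develop asymptotic inference for the frontier, and Chzhen and Schreuder (2022) give minimax rates under demographic parity. Holstege et al. (2024) show that tuning the group weights improves on standard reweighting. None of these compares with all procedures at each population.

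Our benchmark adapts that of Orlitsky and Suresh (2015) and Valiant and Valiant (2016), who learn discrete distributions against an oracle that knows them up to relabeling. Dughmi and Pour (2026) study competition with learners that know the feature distribution. For one group, Dicker (2012) proves that ridge regression is asymptotically optimal among equivariant estimators under an isotropic design. Lecoiu et al. (2026) and Lu et al. (2026) attain the best spectral filter, and Yekutieli et al. (2026) study equivariant oracles for covariance estimation. Our efficient estimator follows Lu et al. in fitting over a spectral subspace by validation, and Loh (1991) in jointly diagonalizing two sample covariances.

The proofs borrow several ideas. Running a learner on many versions of a sample and validating appears in Hopkins et al. (2022). Lemma 8 is an importance-sampling argument in the spirit of Chatterjee and Diaconis (2018). Lemma 10 combines the representation-theoretic expanders of Lubotzky and Zelmanov (2008) and Harrow (2008) with the encoding of many matrices in two, which goes back to Gelfand and Ponomarev (1969).

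Section 2 sets out the framework, Section 3 treats two groups, Section 4 gives the impossibility results, and Section 5 concludes. Proofs are in Appendix A.

## 2 Framework

A population $P=(P_g)$ has $K$ groups, called $r$ and $b$ when $K=2$. In group $g$ the features are $X\sim N(\mu_g,\Sigma_g)$ in $\mathbb R^d$. We fix one of two outcome models:

- *Linear:* $Y=X^\top\beta_g+\sigma_g\xi$, with independent $\xi\sim N(0,1)$.
- *Logistic:* $\Pr(Y=1\mid X)=1/(1+e^{-X^\top\beta_g})$.

For invertible $A$, the *recoding* $AP$ is the law of $(AX,Y)$ in each group.

**Definition 1.** For $B\ge2$, the class $\mathcal P_K(B)$ consists of all recodings of populations with $B^{-1}I\preceq\Sigma_g\preceq BI$, $\|\mu_g\|,\|\beta_g\|\le B$ and $\sigma_g\in[B^{-1},B]$.

### 2.1 Fairness–accuracy criteria

The planner chooses one predictor $h$ for all groups and wants a criterion $\Phi(P,h)\in[0,1]$ to be small. We consider two kinds.

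**General preferences.** Let $\mathcal H$ be any class of predictors and $\ell$ a loss with values in $[0,1]^q$. Put $\mathcal R_g(h)=\mathbb E_g\ell(h(X),Y)$. A *preference* is a function $W:[0,1]^{Kq}\to[0,1]$ that is 1-Lipschitz in the maximum norm, and
$$\Phi_W(P,h)=W\big((\mathcal R_g(h))_g\big).$$
Examples, after rescaling, are the worst group risk, average risk plus a disparity penalty, and the distance to any target risk pair. No convexity or monotonicity is assumed, so the group-skewed part of the frontier is covered. Taking $q>1$ allows fairness and accuracy to be measured by different losses.

**Welfare loss.** In the linear model, take linear predictors, squared loss and welfare weights $\lambda$ in the simplex. As in FJU, let $\beta_\lambda$ minimize $\mathcal R_\lambda=\sum_g\lambda_g\mathcal R_g$. With $M_g=\mathbb E_gXX^\top$ and $M_\lambda=\sum_g\lambda_gM_g$,
$$\beta_\lambda=M_\lambda^{-1}\sum_g\lambda_gM_g\beta_g,\qquad L^P(\beta):=\mathcal R_\lambda(\beta)-\mathcal R_\lambda(\beta_\lambda)=\|\beta-\beta_\lambda\|_{M_\lambda}^2 .$$
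We use the capped loss $\Phi_\lambda(P,\beta)=\min\{1,L^P(\beta)\}$.

### 2.2 The statistical frontier

A *procedure* is a measurable, possibly randomized map from independent samples of sizes $\mathbf n=(n_g)$ to a predictor.

**Definition 2.** The *guarantee* of a procedure $f$ at $P$, and the *value* of $P$, are
$$\mathcal G_{\mathbf n}(f,P)=\sup_{A}\ \mathbb E_{AP}\,\Phi\big(AP,f(\text{data})\big),\qquad \mathcal V_{\mathbf n}(P)=\inf_f\ \mathcal G_{\mathbf n}(f,P).$$
The *statistical frontier* of $P$ is the collection of these values as the criterion varies.

The infimum is taken separately for each $P$. The minimizing procedure may therefore use the population frontier, the noise levels, and every other quantity that recoding preserves. It gets no credit for coordinate-specific structure such as sparsity.

A nonrandomized estimator of coefficients is *equivariant* if replacing each $x_i$ by $Ax_i$ multiplies its output by $A^{-\top}$. Its guarantee is then its ordinary expected loss.

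### 2.3 Notation

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $[U,V]=UV-VU$. The sub-exponential norm is $\|\cdot\|_{\psi_1}$. Positive constants $c,C$ depend only on $B$ and $q$ and may change from line to line. When all group sizes equal $n$, we write $\mathcal G_n$ and $\mathcal V_n$.

## 3 Estimation with Two Groups

### 3.1 A procedure that is optimal at every population

**Theorem 1.** Let $n_r,n_b\ge2$ and $\varepsilon\in(0,1]$. Put $n=\max_gn_g$, $n_*=\min_gn_g$,
$$N_g=n_g+2\lceil\varepsilon n_g\rceil,\qquad \rho=\frac{\log n}{\varepsilon}\sqrt{\frac{(nd)^{1/3}}{n_*}}.$$

(a) For every class $\mathcal H$, loss $\ell$ and preference $W$, there is a procedure $\widehat f$ with
$$\mathcal G_{\mathbf N}(\widehat f,P)\le\mathcal V_{\mathbf n}(P)+C\rho\qquad\text{for all }P\in\mathcal P_2(B).$$

(b) For the welfare loss and every $\lambda$, there is a procedure $\widehat f$ with
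$$\mathcal G_{\mathbf N}(\widehat f,P)\le(1+C\varepsilon)\mathcal V_{\mathbf n}(P)+C\rho^2/\varepsilon\qquad\text{for all }P\in\mathcal P_2(B).$$

The proof is in Appendix A.2. When $n_r\asymp n_b\asymp d$, we have $\rho\asymp d^{-1/6}\varepsilon^{-1}\log d$, so $\varepsilon$ and $\rho$ can tend to zero together. Knowing the whole population up to recoding is thus worth only a vanishing fraction of the sample. The bound does not involve the complexity of $\mathcal H$. It also allows a small minority: if $n_r\asymp d$, then $n_b$ may be as small as $d^{2/3+\delta}$ for any fixed $\delta>0$.

The procedure sorts populations into types and stores a nearly optimal rule for one representative of each type. A stored rule may fail on the true population, because the two laws are close for one observation but far apart for a whole sample. Rejection sampling would repair this, but it needs the unknown likelihood ratio. We instead discard a few observations at random, many times over, and show that one attempt does as well as rejection sampling. The total number of candidates is $\exp(\tilde O((nd)^{1/3}/\varepsilon))$, few enough to validate. This procedure is not computationally efficient.

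### 3.2 The linear model

Reweighted least squares, which minimizes the empirical version of $\mathcal R_\lambda$, does not attain the statistical frontier.

**Proposition 2.** Let $\mu_g=0$, $\Sigma_g=I$, $\sigma_g=\sigma$ and $\lambda=(\frac12,\frac12)$. Let $d\ge2$ and $N\ge n\ge2d+2$. Then
$$\mathcal V_n(P)\le\frac{\sigma^2d}{2(n-d-1)},$$
while reweighted least squares with $N$ observations per group has $\mathcal G_N\ge c\min\{1,\|\beta_r-\beta_b\|^2d/N\}$ for an absolute constant $c$.

The first bound is FJU's minimax risk with *known* covariances. At these populations, Theorem 1(b) asymptotically removes the entire heterogeneity term from their unknown-covariance bound, although the procedure is told nothing about the covariances.

An explicit estimator matches all equivariant rivals. Let $m=\lceil\varepsilon n\rceil$.

1. From $n$ red and $n+m$ blue observations, compute the sample means $\widehat\Sigma_g$ of $xx^\top$ and $\widehat\nu_g$ of $xy$.
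2. Solve $\widehat\Sigma_bv_i=\widehat t_i\widehat\Sigma_rv_i$ with $v_i^\top\widehat\Sigma_rv_j=\delta_{ij}$. Bin the $\widehat t_i$ into consecutive intervals of length $\eta=(\varepsilon^3/n)^{1/2}$.
3. For each bin $I$, form $\sum_{i\in I}v_iv_i^\top\widehat\nu_g$ for $g=r,b$. Let $\mathcal S$ be the span of these vectors and of all $v_i$ in bins with at most three members.
4. Let $\check\beta_\lambda$ minimize the empirical $\mathcal R_\lambda$ over $\mathcal S$ on $m$ fresh observations per group.

**Theorem 3.** Let $n\ge4(d+1)$ and $\varepsilon\in(0,1]$, and let $P\in\mathcal P_2(B)$ be linear with $\mu_r=\mu_b=0$. For every $\lambda$ and every equivariant estimator $f$ using $n$ observations per group,
$$\mathbb E\,\Phi_\lambda(P,\check\beta_\lambda)\le(1+C\varepsilon)\,\mathbb E\,L^P(f)+C\varepsilon^{-5/2}n^{-1/2}.$$

If $n\ll d^2$ and $\varepsilon\to0$ slowly, the last term is $o(d/n)$. The subspace $\mathcal S$ does not depend on $\lambda$, so one subspace serves the whole weighted-risk path. The proof shows that averaging an arbitrary estimator over a slightly larger sample makes it smooth, and that a smooth equivariant estimator must lie near $\mathcal S$.

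## 4 Limits of Attainability

**Theorem 4.** There are absolute constants $c,C$ and an infinite set $\mathcal D$ of dimensions such that the following holds. Suppose that either

(a) $K=3$, $d\in\mathcal D$ and $\theta:=d/n\le1/C$; or

(b) $K=2$, $d\ge2$ and $\theta:=d^2\log d/n\le1/C$.

For the welfare loss with any $\lambda$, any $N\ge n$, and any procedure $f$ using $N$ observations per group, there is $P\in\mathcal P_K(2)$ with
$$\mathcal G_N(f,P)\ \ge\ \frac c\theta\,\mathcal V_n(P)+\frac{cd}{N}.$$

The proof is in Appendix A.3. The hard populations satisfy $\frac12I\preceq M_g\preceq\frac32I$, as in FJU's Gaussian class. Their feature distributions allow any recoding to be undone with mean squared error $O(\theta)$ per coordinate. A tailored procedure undoes the recoding and applies stored coefficients. A general procedure has to learn those coefficients from noisy outcomes.

Call a sequence of procedures *instance-optimal* if, with $N=(1+o(1))n$, its welfare loss satisfies $\mathcal G_N\le(1+o(1))\mathcal V_n+o(d/n)$ uniformly over $\mathcal P_K(B)$ as $d\to\infty$.

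**Corollary 5.**

(a) For two groups, instance-optimal procedures exist if $d\le n\ll d^2/\log^6d$, and do not exist if $n\ge Cd^2\log d$.

(b) For three groups and $d\in\mathcal D$, they do not exist if $n\ge Cd$.

(c) Theorem 1(a) also fails for three groups. Take linear predictors, the loss $\min\{1,(y-x^\top\beta)^2\}$, and $W$ equal to the mean of the three risks. For $d\in\mathcal D$ and $n=\lceil Cd\rceil$, every procedure has $\mathcal G_{3n}(f,P)\ge\mathcal V_n(P)+c$ at some $P\in\mathcal P_3(2)$.

FJU observe that much of their minimax analysis extends to several groups. Corollary 5 shows that optimality at each population does not.

## 5 Conclusion

With two Gaussian groups, a planner need not know which population she faces in order to use her data as well as possible, whatever her attitude to disparity. With three groups, every procedure gives up a large gain at some population. Our results rely on Gaussian features and allow a small amount of extra data. It remains open to find a closed form for the statistical frontier and efficient procedures for general preferences.

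## A Proofs

### A.1 Auxiliary results

We use the Hoeffding, Chernoff, Bernstein and Hanson–Wright inequalities as in Vershynin (2018). We also use two facts about the sample second-moment matrix $\widehat\Sigma$ of $n\ge d$ independent $N(0,\Sigma)$ vectors.

**(F1)** $(\mathbb E\|\widehat\Sigma-\Sigma\|^4)^{1/2}\le C\|\Sigma\|\operatorname{tr}\Sigma/n$ (Koltchinskii and Lounici, 2017).

**(F2)** Let $\Sigma=I$. If $n\ge4d$, the spectrum of $\widehat\Sigma$ lies in $[1/16,4]$ except with probability $2e^{-n/32}$ (Davidson and Szarek, 2001). If $d\ge2$ and $n\ge Cd$, then $\mathbb E\|\widehat\Sigma^{-1}\|^2\le C$ (Mourtada, 2022, Corollary 4).

**Lemma 6 (validation).** Fix $P\in\mathcal P_2(B)$, candidates $h_1,\dots,h_J$, and $n\ge2$. Take at least $m$ observations per group, and put $\kappa=\log(Jn)/m$. Let $\widehat h$ minimize $W$ of the empirical risks, or the empirical $\mathcal R_\lambda$, respectively. Then, for $\varepsilon\in(0,1]$,
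$$\mathbb E\Phi_W(P,\widehat h)\le\min_j\Phi_W(P,h_j)+C\sqrt\kappa,$$
$$\mathbb E\Phi_\lambda(P,\widehat h)\le(1+2\varepsilon)\min_j\Phi_\lambda(P,h_j)+C\kappa/\varepsilon+1/n.$$

*Proof.* The first bound follows from Hoeffding's maximal inequality and the Lipschitz property.

For the second, work in the coordinates of Definition 1, where $\|\beta_\lambda\|\le C$. Let $v=\beta-\beta_\lambda$ and $L=L^P(\beta)$. The loss difference $(x^\top v)^2-2(x^\top v)(y-x^\top\beta_\lambda)$ has $\psi_1$-norm at most $C(L+\sqrt L)$ in each group. Let $\widehat L$ be its $\lambda$-weighted empirical mean.

We may assume that $\kappa\le c$ and that the best candidate has $L\le1$. By Bernstein's inequality, with probability $1-1/n$ all candidates satisfy $|\widehat L-L|\le C\sqrt\kappa(L+\sqrt L)$. The selected candidate then has $\widehat L\le2$, hence $L\le4$. For it and for the best candidate, $|\widehat L-L|\le\varepsilon L/2+C\kappa/\varepsilon$. Rearranging gives the claim. ∎

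**Lemma 7 (types).** Let $s=\sqrt d/\Delta\le1$. There is a set of *normal forms* containing a recoding of each member of $\mathcal P_2(B)$, and a partition of it into at most $\exp(C\Delta\log(2\Delta))$ *types*, with the following property. If $P_0,Q_0$ have the same type, $P=AP_0$ and $Q=AQ_0$, then

(i) $\|\log(dQ_g/dP_g)\|_{\psi_1}\le Cs$ under $P_g$;

(ii) in the linear model, $\sqrt{L^P(\beta)}\le(1+Cs)\sqrt{L^Q(\beta)}+Cs$ for all $\beta$.

*Proof.* Recode so that $\Sigma_r=I$ and $\Sigma_b$ is diagonal with increasing entries in $[B^{-2},B^2]$. The four vectors $\mu_r,\mu_b,\beta_r,\beta_b$ then have norm at most $C$. Cut $[B^{-2},B^2]$ into $k\le C\Delta$ intervals of length at most $1/\Delta$, and group the coordinates into the corresponding blocks. Rotate within each block so that the four vectors vanish outside its first four coordinates. Call the result a normal form.

Its type records the block sizes, together with the at most $16k$ remaining coordinates and $\sigma_r,\sigma_b$, all rounded down to multiples of $1/\Delta$. Since $d\le\Delta^2$, the number of types is at most
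$$(d+1)^k(C\Delta)^{16k+2}\le\exp(C\Delta\log(2\Delta)).$$

In a normal form, $\Sigma_b$ is within $1/\Delta$ in operator norm of a block-scalar matrix determined by the type. So within a type, the covariances differ by at most $2s$ in Frobenius norm and the other parameters by at most $s$. Both claims are unchanged by a common recoding, so take $A=I$.

Write $x=\mu_g+\Sigma_g^{1/2}z$ under $P_g$. The log-likelihood ratio of the features has the form
$$z^\top Uz-\operatorname{tr}U+v^\top z-\mathrm{KL},$$
where $\|U\|_F+\|v\|\le Cs$ and $0\le\mathrm{KL}\le Cs^2$. By Hanson–Wright its $\psi_1$-norm is at most $Cs$.

Let primes denote parameters of $Q_g$, and let $u=x^\top(\beta_g'-\beta_g)$. This is Gaussian with $\mathbb Eu^2\le Cs^2$. In the logistic model, the conditional log-likelihood ratio of $y$ is at most $|u|$ in absolute value. In the linear model it equals
$$\log\frac{\sigma_g}{\sigma_g'}+\Big(1-\frac{\sigma_g^2}{\sigma_g'^2}\Big)\frac{\xi^2}2+\frac{\sigma_g\xi u}{\sigma_g'^2}-\frac{u^2}{2\sigma_g'^2}.$$
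Both have $\psi_1$-norm at most $Cs$, which proves (i).

For (ii), the two matrices $M_\lambda$ have spectra in $[c,C]$ and differ by at most $Cs$. The two vectors $\beta_\lambda$ therefore also differ by at most $Cs$. Apply the triangle inequality. ∎

For the next lemma, let $n=\max_gn_g$, $m_g=\lceil\varepsilon n_g\rceil$ and $p=1/(1+\varepsilon/2)$. Let $Z$ consist of $n_g+m_g$ observations from each $P_g$. A *thinning* of $Z$ retains each observation independently with probability $p$ and returns the first $n_g$ retained in each group. If too few are retained, it returns a fixed default dataset.

**Lemma 8 (thinning).** Let $w_g=dQ_g/dP_g$. Suppose that for both groups $m_g\ge C\log n$ and, under $P_g$,
$$\mathbb E(w_g-1)^2\le\chi,\qquad \delta_g:=\mathbb E(w_g-1/p)_+\le n^{-2}.$$
Let $\varphi$ be a $[0,1]$-valued function of a dataset and a random seed. Let $\varphi_1,\dots,\varphi_T$ be its values on $T$ conditionally independent thinnings of $Z$, with independent seeds. Then
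$$\mathbb E\min_{t\le T}\varphi_t\le\mathbb E_Q\varphi+\frac4n+\frac{e^{8n\chi/\varepsilon}}T,$$
where $\mathbb E_Q$ refers to a sample of sizes $\mathbf n$ from $Q$.

*Proof.* Consider an ideal thinning that retains an observation $z$ of group $g$ with probability $r(z)=\min\{1,pw_g(z)\}$. Unconditionally, each observation is retained with probability $p(1-\delta_g)$. Given the retention pattern, the retained observations are independent with $P_g$-density $\min\{1/p,w_g\}/(1-\delta_g)$. This law is within $\delta_g$ of $Q_g$ in total variation.

The expected number discarded in group $g$ is at most
$$(n_g+m_g)(1-p+\delta_g)\le\frac{1+\varepsilon}{2+\varepsilon}m_g+\frac2n\le\frac34m_g.$$
By Chernoff's bound, more than $m_g$ are discarded with probability at most $1/n$. Hence the ideal thinning is within $4/n$ in total variation of a sample from $Q$.

Let $\nu$ and $\nu_Z$ be the laws of the retention pattern and seed under the actual and ideal thinnings, given $Z$. Put
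$$D(Z)=\int\Big(\frac{d\nu_Z}{d\nu}\Big)^2d\nu=\prod_{z\in Z}\Big(1+\frac{(r(z)-p)^2}{p(1-p)}\Big).$$
There are at most $4n$ independent factors, $|r-p|\le p|w_g-1|$, and $p/(1-p)=2/\varepsilon$. Thus $\mathbb ED\le e^{8n\chi/\varepsilon}$.

Fix $Z$ and $u\in[0,1]$. Let $a=\nu_Z(\varphi\le u)$ and $b=\nu(\varphi\le u)$. Cauchy–Schwarz gives $b\ge a^2/D$. Therefore
$$\Pr\big(\min_t\varphi_t\le u\mid Z\big)=1-(1-b)^T\ge\frac{Tb}{1+Tb}\ge\frac{Ta^2}{D+Ta^2}\ge\frac{Ta^2}{D+Ta}\ge a-\frac DT.$$
Integrate over $u$ and $Z$. ∎

**Lemma 9 (smoothing).** Let $G$ be a standard Gaussian matrix with $N=n+m$ rows, where $m\ge2$. Let $F$ be a square-integrable function of its first $n$ rows. Put $\bar F(G)=\mathbb E_OF(OG)$, with $O$ uniform on the orthogonal group $\mathrm O(N)$. Then $\bar F$ is weakly differentiable and
$$\mathbb E\|\nabla\bar F\|^2\le(2N/m)\operatorname{Var}F.$$

*Proof.* Let $F_k$ and $\bar F_k$ be the Hermite components of degree $k$. On the row indices of their coefficient tensors, averaging over $O$ acts as the projection $\Pi$ onto the $\mathrm O(N)$-invariants in $(\mathbb R^N)^{\otimes k}$. The tensor of $F_k$ is fixed by $J^{\otimes k}$, where $J$ projects onto the first $n$ coordinates. So
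$$\|\bar F_k\|^2\le\|\Pi J^{\otimes k}\Pi\|\,\|F_k\|^2.$$

For odd $k$, $\Pi=0$. For $k=2j$, the invariants are spanned by tensors $T_\pi$ indexed by pairings of $\{1,\dots,k\}$. If $l(\pi,\pi')$ counts the cycles in $\pi\cup\pi'$, then
$$\langle T_\pi,T_{\pi'}\rangle=N^{l(\pi,\pi')},\qquad\langle T_\pi,J^{\otimes k}T_{\pi'}\rangle=n^{l(\pi,\pi')}.$$
The matrices $(z^{l(\pi,\pi')})$ have common eigenspaces for all $z$. These are indexed by Young diagrams with $j$ boxes, and the eigenvalue is $\prod(z+2b-a-1)$ over the boxes in row $a$ and column $b$ (Collins and Matsumoto, 2009).

For a diagram with more than $n$ rows, the eigenvalue at $z=n$ is zero. Otherwise all factors are positive, and the $i$th box in reading order has $2b-a-1\le2(i-1)$. Hence
$$\|\Pi J^{\otimes k}\Pi\|\le\prod_{i=0}^{j-1}\frac{n+2i}{N+2i}\le\Big(1+\frac kN\Big)^{-m/2}\le\frac{2N}{mk}.$$
The claim follows from $\mathbb E\|\nabla\bar F\|^2=\sum_kk\|\bar F_k\|^2$. ∎

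### A.2 Proofs from Section 3

#### Proof of Theorem 1

Both bounds are trivial unless $\rho\le c$, so assume this. Put $\Delta=(nd)^{1/3}$ and $s=\sqrt d/\Delta=\sqrt{\Delta/n}$. Then
$$s\le\frac{\rho\varepsilon}{\log n},\qquad \Delta\le n,\qquad \varepsilon n_*\ge\frac{\log^2n}{\rho^2}.$$

*The procedure.* For each type $\tau$ in Lemma 7, choose a normal form $Q_\tau$ of that type and a procedure $f_\tau$ such that
$$\mathcal G_{\mathbf n}(f_\tau,Q_\tau)\le\inf\{\mathcal V_{\mathbf n}(P_0):P_0\text{ has type }\tau\}+1/n.\tag{1}$$
Reserve $m_g$ observations of each group for validation. Draw $T=\lceil ne^{C_1\Delta/\varepsilon}\rceil$ thinnings of the rest, where $C_1$ is a large constant. Run every $f_\tau$ on every thinning, and select among the outputs as in Lemma 6. The number $J$ of candidates satisfies $\log(Jn)\le C\Delta\log n/\varepsilon$, so $\kappa\le C\rho^2$.

*One candidate is good.* Write the true population as $P=AP_0$, where $P_0$ is a normal form of type $\tau$. Put $Q=AQ_\tau$. Lemma 7(i) and the inequality $(w-1)^2\le(\log w)^2e^{2|\log w|}$ give $\mathbb E(w_g-1)^2\le Cs^2$. Since $\log(1/p)\ge\varepsilon/3$, Cauchy–Schwarz also gives
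$$\delta_g\le(\mathbb Ew_g^2)^{1/2}\Pr(\log w_g>\varepsilon/3)^{1/2}\le Ce^{-c\varepsilon/s}\le n^{-2}.$$
Apply Lemma 8 to $\varphi=\Phi(Q,f_\tau(\cdot))$, noting that $ns^2=\Delta$. The guarantee in (1) covers the recoding $Q$ of $Q_\tau$. So the outputs $h_1,\dots,h_T$ of $f_\tau$ satisfy
$$\mathbb E\min_t\Phi(Q,h_t)\le\mathcal V_{\mathbf n}(P)+6/n.\tag{2}$$

*From $Q$ to $P$.* The total variation distance between $P_g$ and $Q_g$ is at most $Cs$. Thus $\Phi_W(P,h)\le\Phi_W(Q,h)+Cs$ for every $h$. Similarly, Lemma 7(ii) gives
$$\Phi_\lambda(P,\beta)\le(1+C\varepsilon)\Phi_\lambda(Q,\beta)+Cs^2/\varepsilon.$$
Combine these with (2), and apply Lemma 6 conditionally on the candidates. Since $1/n\le s^2\le C\rho^2$, the expected criterion at $P$ obeys the stated bounds. The argument applies to every recoding of $P$, and all recodings have the same value. It therefore bounds the guarantee. ∎

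#### Proof of Proposition 2

Here $\beta_\lambda=(\beta_r+\beta_b)/2$. The average of the two groupwise least-squares estimators is equivariant and unbiased. By the inverse Wishart mean, its expected loss is $\sigma^2d/(2(n-d-1))$.

For the lower bound, let $\delta=\beta_r-\beta_b$ and let $S_g=\sum xx^\top$ over group $g$. Given the features, the error of reweighted least squares is
$$\tfrac12(S_r+S_b)^{-1}(S_r-S_b)\delta$$
plus symmetric noise. The part of $(S_r-S_b)\delta$ orthogonal to $\delta$ has squared norm distributed as $\|\delta\|^2\chi^2_{2N}\chi^2_{d-1}$, with independent factors. With probability at least $1/2$, this is at least $c\|\delta\|^2Nd$ and $\|S_r+S_b\|\le CN$, with absolute constants. Adding symmetric noise does not decrease the norm with conditional probability at least $1/2$. So the loss is at least $c\|\delta\|^2d/N$ with probability at least $1/4$. ∎

#### Proof of Theorem 3

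Work in the coordinates of Definition 1. Let $N=n+m$ and $\bar L=\mathbb EL^P(f)$. We may assume $\bar L<\infty$ and $m\ge2$. Let $Z=(X,y)$ be the $N\times(d+1)$ blue data matrix and $\Psi=Z^\top Z$. By (F2), the event $\mathcal E$ that $\widehat\Sigma_r$ and $\Psi/N$ have spectra in $[c,C]$ has probability at least $1-Ce^{-cn}$. On $\mathcal E$ we have $\dim\mathcal S\le C/\eta$.

*Smoothing.* Let $f$ read the red sample and the first $n$ blue rows. Define $\bar f$ by averaging $f$ over independent uniform orthogonal transformations of the rows of the two data matrices. Set $\bar f=0$ on the invariant null set where this integral diverges. Then $\bar f$ is equivariant and depends only on the two Gram matrices. Jensen's inequality gives $\mathbb EL^P(\bar f)\le\bar L$.

The rows of $Z$ have a covariance matrix with spectrum in $[c,C]$. Applying Lemma 9 to each coordinate of $\bar f$, conditionally on the red data, gives
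$$\mathbb E\|\nabla_Z\bar f\|_F^2\le C\varepsilon^{-1}\mathbb E\|f-\beta_\lambda\|^2\le C\bar L/\varepsilon.\tag{3}$$

*Distance to $\mathcal S$.* We claim that almost surely on $\mathcal E$,
$$\operatorname{dist}(\bar f,\mathcal S)^2\le CN\eta^2\|\nabla_Z\bar f\|_F^2.\tag{4}$$
Fix the red data and recode so that $\widehat\Sigma_r=I$. On $\mathcal E$, this changes both sides by bounded factors.

Let $H$ be antisymmetric with $H\widehat\nu_r=0$, and let $\Omega$ be an antisymmetric $N\times N$ matrix. Recoding by $e^{tH}$ preserves the red Gram matrix, so
$$\bar f(e^{t\Omega}Xe^{-tH},e^{t\Omega}y)=e^{tH}\bar f(X,y).$$
Differentiating in the weak sense gives
$$\nabla_Z\bar f\,\big[\Omega Z-(XH,0)\big]=H\bar f.\tag{5}$$
This identity is linear in $(\Omega,H)$. For almost every $Z$ it therefore holds for all such pairs at once.

The space $\mathcal S^\perp$ is an orthogonal sum of subspaces $E_I$, one inside the eigenspace of each bin $I$ with at least four members. Each $E_I$ has dimension at least two and is orthogonal to $\widehat\nu_r$ and $\widehat\nu_b$. Let $H$ be a sum of antisymmetric matrices supported on the individual $E_I$.

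The direction $-(XH,0)$ changes $\Psi$ at a rate $\dot\Psi$ whose only nonzero block is $N[H,\widehat\Sigma_b]$. Eigenvalues in one bin differ by at most $\eta$, so $\|\dot\Psi\|_F\le N\eta\|H\|_F$. The direction $Y(H)=\frac12Z\Psi^{-1}\dot\Psi$ changes $\Psi$ at the same rate. Since $Z$ has full column rank, the two directions differ by $\Omega Z$ for some antisymmetric $\Omega$. By (5),
$$H\bar f=\nabla_Z\bar f\,[Y(H)],\qquad\|Y(H)\|_F^2\le CN\eta^2\|H\|_F^2.$$
Now let $H$ range over the matrices $e_ae_b^\top-e_be_a^\top$, $a<b$, formed from an orthonormal basis of each $E_I$. They are mutually orthogonal with squared norm 2, and $Y$ is linear. Hence
$$\sum_I(\dim E_I-1)\|\operatorname{proj}_{E_I}\bar f\|^2=\sum_H\|H\bar f\|^2\le CN\eta^2\|\nabla_Z\bar f\|_F^2,$$
which proves (4).

Let $\beta_{\mathcal S}$ minimize $\mathcal R_\lambda$ over $\mathcal S$. By (3), (4) and the choice of $\eta$, we have $\mathbb E[\operatorname{dist}(\bar f,\mathcal S)^2\mathbf 1_{\mathcal E}]\le C\varepsilon^2\bar L$. Minkowski's inequality then gives
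$$\mathbb E[L^P(\beta_{\mathcal S})\mathbf 1_{\mathcal E}]\le(1+C\varepsilon)\bar L.$$

*Refitting.* Condition on $\mathcal S$, of dimension $k\le m$. We have $\|\beta_{\mathcal S}\|\le C$, because $\mathcal R_\lambda(\beta_{\mathcal S})\le\mathcal R_\lambda(0)$. The empirical gradient at $\beta_{\mathcal S}$, projected onto $\mathcal S$, has mean zero and second moment at most $Ck/m$. By (F1), the empirical Hessian on $\mathcal S$ is at least half its expectation, except with probability $Ck/m$. Since $L^P(\check\beta_\lambda)=L^P(\beta_{\mathcal S})+\|\check\beta_\lambda-\beta_{\mathcal S}\|_{M_\lambda}^2$,
$$\mathbb E[\Phi_\lambda(P,\check\beta_\lambda)\mid\mathcal S]\le L^P(\beta_{\mathcal S})+Ck/m.$$
This also holds trivially if $k>m$. On $\mathcal E$ we have $k/m\le C\varepsilon^{-5/2}n^{-1/2}$, and the complement of $\mathcal E$ contributes at most $Ce^{-cn}$. ∎

### A.3 Proofs from Section 4

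Constants in this subsection are absolute, and groups are numbered $1,\dots,K$.

**Lemma 10 (a rigid pair).** For infinitely many $d$, there are symmetric $d\times d$ matrices $D_2,D_3$ of norm at most $1/2$ such that every real matrix $U$ satisfies
$$\min_{\alpha\in\mathbb R}\|U-\alpha I\|_F\le C\big(\|[D_2,U]\|_F+\|[D_3,U]\|_F\big).$$

*Proof.* The group $\mathrm{SL}_3(\mathbb Z)$ has property (T) (Bekka et al., 2008). That is, there are elements $\gamma_1,\dots,\gamma_k$ and $c>0$ such that $\max_j\|\pi(\gamma_j)v-v\|\ge c\|v\|$ for every $v$, in every unitary representation $\pi$ without nonzero invariant vectors.

For a prime $p$, this group acts 2-transitively on the projective plane over $\mathbb F_p$. Its real orthogonal representation on mean-zero functions therefore is absolutely irreducible, of dimension $m=p^2+p$. Let $O_j$ represent $\gamma_j$. By Schur's lemma, conjugation has no nonzero invariant vector among traceless complex matrices. So for all real $m\times m$ matrices $V$,
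$$\min_\alpha\|V-\alpha I\|_F\le C\max_j\|[O_j,V]\|_F.\tag{6}$$

Let $d=(k+2)m$, with blocks indexed by $-1,0,1,\dots,k$. Let $D_2$ be block diagonal with $j$th block $jI$. Let $D_3$ be symmetric, with block $(0,j)$ equal to $I$ for $j\ne0$, block $(-1,j)$ equal to $O_j$ for $j\ge1$, and all blocks not determined by these equal to zero. Rescale both matrices by a constant so that their norms are at most $1/2$.

Suppose both commutators have Frobenius norm at most $\delta$. The commutator with $D_2$ shows that the off-diagonal blocks of $U$ are $O(\delta)$. The $(0,j)$ blocks of $[D_3,U]$ then show that $U_{jj}-U_{00}=O(\delta)$. The $(-1,j)$ blocks show that $[O_j,U_{00}]=O(\delta)$. Now apply (6). ∎

Let $\mathcal D$ be this set of dimensions.

**Lemma 11 (undoing a recoding).** In either case of Theorem 4, there are Gaussian feature distributions with $\frac12I\preceq M_g\preceq\frac32I$ and a rule with the following property. From $n$ recoded feature vectors $Ax_i$ per group, the rule computes a matrix $\widehat T$ such that $F=\widehat TA$ does not depend on $A$ and
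$$\mathbb E\|F-I\|_F^2\le C\theta d.$$

*Proof.* We specify $F$ through conditions on the transformed features $Fx_i=\widehat T(Ax_i)$, which are observable. To make all choices independent of $A$, express the data in the basis of the first $d$ observed vectors of group 1, and make the choices measurably in that basis.

Take $\Sigma_1=I$ and $\mu_1=\omega/\sqrt{2d}$, with $\omega\in\{\pm1\}^d$ chosen below. All other means are zero. In this proof, $\widehat\Sigma_g$ is the centered sample covariance with divisor $n-1$. Its law does not depend on $\omega$, and it is independent of the sample means.

We first construct, from the $\widehat\Sigma_g$, a matrix $F_0$ such that
$$F_0\widehat\Sigma_1F_0^\top=I,\qquad\mathbb E\min_S\|F_0-S\|_F^2\le C\theta d,\tag{7}$$
where $S$ ranges over diagonal sign matrices. Any choices in constructing $F_0$ are made in the basis of the first $d$ *centered* vectors of group 1. Thus $F_0$ too is independent of the sample means, with a law free of $\omega$. By (F2), $\mathbb E\|F_0\|^4\le C$. By Cauchy–Schwarz, an event of probability $C\theta^2$ then contributes at most $C\theta$ to the expected squared error of any row.

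*Three groups.* Take $\Sigma_g=I+D_g$ for $g=2,3$. Among matrices with $F_0\widehat\Sigma_1F_0^\top=I$, minimize $\max_{g=2,3}\|F_0\widehat\Sigma_gF_0^\top-\Sigma_g\|$. Let $\delta=\max_g\|\widehat\Sigma_g-\Sigma_g\|$. By (F1), $\mathbb E\delta^4\le C\theta^2$, so we may restrict to the event $\delta\le1/2$.

The feasible matrices are $O\widehat\Sigma_1^{-1/2}$ with $O$ orthogonal. The objective is within $C\delta$ of $\max_g\|[O,D_g]\|$. Comparing with $O=I$ shows that the minimizer has $\|[O,D_g]\|_F\le C\delta\sqrt d$. By Lemma 10, $\|O-\alpha I\|_F\le C\delta\sqrt d$ for some $\alpha$. Since $\|O\|_F=\sqrt d$, we have $\big||\alpha|-1\big|\le C\delta$. So $F_0$ is within $C\delta\sqrt d$ of $I$ or $-I$, which proves (7).

*Two groups.* Take $\Sigma_2=\operatorname{diag}(t_i)$ with $t_i=\frac12+i/d$. Let row $i$ of $F_0$ be a solution $v$ of $\widehat\Sigma_2v=\widehat t_i\widehat\Sigma_1v$ with $v^\top\widehat\Sigma_1v=1$, where $\widehat t_i$ is the $i$th smallest generalized eigenvalue.

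Fix $i$. Let $\Gamma$ be diagonal, with $\Gamma_{ii}=\sqrt d$ and $\Gamma_{jj}=|t_j-t_i|^{-1/2}$ for $j\ne i$. Then $I\preceq\Gamma^2\preceq dI$ and $\operatorname{tr}\Gamma^2\le Cd\log d$. Put
$$\delta=\sum_g\|\Gamma(\widehat\Sigma_g-\Sigma_g)\Gamma\|.$$
By (F1), $\mathbb E\delta^4\le C\theta^2$, so we may restrict to the event $\delta\le1/16$.

For $|t-t_i|\le1/(4d)$, the matrix $\Gamma(\widehat\Sigma_2-t\widehat\Sigma_1)\Gamma$ is within $2\delta$ of $\Gamma(\Sigma_2-tI)\Gamma$. The latter is diagonal, and its $i$th entry is $d(t_i-t)$. For $j\ne i$, its $j$th entry has the sign of $j-i$ and magnitude at least $3/4$. Hence the former matrix has $i-1$ negative eigenvalues at $t=t_i-1/(4d)$ and $i$ at $t=t_i+1/(4d)$. Sylvester's law of inertia gives $|\widehat t_i-t_i|\le1/(4d)$.

Write $v=\Gamma u$. The eigenvector equation gives $\frac34\|u_{-i}\|\le2\delta\|u\|$, where $u_{-i}$ omits coordinate $i$. Therefore
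$$\|v_{-i}\|\le\sqrt d\,\|u_{-i}\|\le C\delta\sqrt d\,|u_i|=C\delta|v_i|.$$
Also $\|\widehat\Sigma_1-I\|\le\delta$, so $\|v\|=1+O(\delta)$. Thus $v$ is within $C\delta$ of $\pm e_i$, which proves (7).

*Fixing signs.* Let $\bar x$ be the sample mean of group 1. Obtain $F$ by changing the signs of rows of $F_0$ so that $(F\bar x)_i$ has the sign of $\omega_i$. Let $S$ attain the minimum in (7), and let $a_i$ be the norm of row $i$ of $F_0-S$. Then
$$(F_0\bar x)_i=\frac{S_{ii}\omega_i}{\sqrt{2d}}+\big((F_0-S)\mu_1\big)_i+\big(F_0(\bar x-\mu_1)\big)_i.$$
Draw $\omega$ uniformly. Given $F_0$, the sum of the last two terms has second moment at most $a_i^2/(2d)+(1+a_i)^2/n$. So row $i$ is multiplied by $-S_{ii}$ rather than $S_{ii}$ with probability at most $a_i^2+2d(1+a_i)^2/n$. Its squared error is at most $2a_i^2+8$ in that case, and $a_i^2$ otherwise. Summing gives
$$\mathbb E\|F-I\|_F^2\le C(\theta d+d^2/n)\le C\theta d$$
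on average over $\omega$. Fix an $\omega$ for which this bound holds. ∎

#### Proof of Theorem 4

Use the feature distributions of Lemma 11, and fix any numbers $c_g\in[1,2]$. For $\zeta\in\{\pm1\}^d$, let $P_\zeta$ have $\sigma_g=1$ and $\beta_g=c_ga\zeta$, where $a^2=1/(72N)$. Then $P_\zeta\in\mathcal P_K(2)$, and
$$\beta_\lambda=a\Lambda\zeta,\qquad\Lambda=M_\lambda^{-1}\sum_g\lambda_gc_gM_g,\qquad\|\Lambda\|\le6,\quad\|\Lambda^{-1}\|\le3.$$
Write $\operatorname{avg}$ for the uniform average over $\zeta$.

*Tailored procedures.* For $P_\zeta$, consider the procedure that predicts $\beta_\lambda^\top\widehat Tx'$ at the recoded feature vector $x'$. Under every recoding, its loss is $\|(F-I)^\top a\Lambda\zeta\|_{M_\lambda}^2$. The law of $F$ does not depend on $\zeta$, so
$$\operatorname{avg}\mathcal V_n(P_\zeta)\le Ca^2\,\mathbb E\|F-I\|_F^2\le C_2\theta d/N.\tag{8}$$

*A fixed procedure.* Let $\widehat\beta$ be the output of $f$, and let $\widehat\zeta$ be the vector of signs of $\Lambda^{-1}\widehat\beta$. Since $a^2d\le1$,
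$$\Phi_\lambda(P_\zeta,\widehat\beta)\ge ca^2\,\#\{i:\widehat\zeta_i\ne\zeta_i\}.$$
If $\zeta$ and $\zeta'$ differ in one coordinate, the Kullback–Leibler divergence between their data laws is at most
$$3N\cdot\tfrac12(4a)^2\cdot\tfrac32=\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Each coordinate is therefore misidentified with average probability at least $1/4$, and
$$\operatorname{avg}\mathcal G_N(f,P_\zeta)\ge c_0d/N.\tag{9}$$

By (8) and (9), the average of $\mathcal G_N(f,P_\zeta)-\frac{c_0}{2C_2\theta}\mathcal V_n(P_\zeta)$ is at least $c_0d/(2N)$. Some $\zeta$ attains at least this average. ∎

#### Proof of Corollary 5

With equal group sizes, the additive term in Theorem 1(b) is
$$C\,\frac dn\cdot\frac{(n/d^2)^{1/3}\log^2n}{\varepsilon^3}.$$
If $n\ll d^2/\log^6d$, this is $o(d/n)$ for $\varepsilon\to0$ slowly enough. The negative statements in (a) and (b) follow from Theorem 4 once $c/\theta\ge2$.

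For (c), use the populations above with all $c_g=1$, so that $\beta_g=\beta_\lambda$ for every $g$. Let
$$\psi(t)=\mathbb E\min\{1,(t+\xi)^2\}=1-\int_0^1\Pr(|t+\xi|<\sqrt u)\,du.$$
This function is smooth, even, bounded and strictly increasing in $|t|$, with $\psi''(0)>0$. Hence $\psi(t)-\psi(0)\asymp\min\{1,t^2\}$.

The variable $U=X^\top(\beta-\beta_\lambda)$ is Gaussian in each group, so $\mathbb E_g\min\{1,U^2\}\asymp\min\{1,\mathbb E_gU^2\}$. It follows that $\Phi_W-\psi(0)\asymp\Phi_\lambda$ at every recoding of $P_\zeta$. Consequently, the gap $\mathcal G_{3n}-\mathcal V_n$ for $\Phi_W$ is at least $c\,\mathcal G_{3n}-C\,\mathcal V_n$ computed for $\Phi_\lambda$. When $n/d$ is a sufficiently large constant, Theorem 4(a) makes this at least a positive constant for some $\zeta$. ∎
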